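# A SHORT PROOF OF THE EXCESS RISK BOUND FOR CONVEX, POSSIBLY UNBOUNDED, LOSS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In her discussion [13] of Koltchinskii's paper [5], van de Geer shows that the distribution-dependent bound for the excess risk of an empirical risk minimizer survives when uniform boundedness of the loss is traded for convexity. This is Lemma 3 of [13], which we take to be its main result. (The part of [13] on model selection is independent of it, and is not considered here.)

Two features of the proof deserve a second look. First, its hard step is imported: it is Bousquet's form [2] of Talagrand's inequality [12], which rests on tensorization of entropy, a modified logarithmic Sobolev inequality and the integration of a differential inequality. Second, the proof passes through a uniform bound for a ratio-type process, although all that matters is whether an empirical excess risk is positive. The later homogeneity arguments [3, 7] dispose of the ratio process, but still take a uniform deviation bound as input.

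This note proves the result from scratch, with the constants of [13]. No concentration inequality, entropy or symmetrization is used. The idea is to reveal the observations one at a time, while multiplying those not yet revealed by a constant $C\ge1$. By convexity, removing this factor from one observation pays for its fluctuation.

Section 2 carries this out, and shows in passing that Bousquet's inequality itself then follows in two lines. Section 3 treats bounded functions, and Section 4 completes the proof.

We keep the notation of [13]. The sample $X_1,\dots,X_n$ is i.i.d. with law $P$ on $S$, and $P_n$ is its empirical measure. Let $\hat f$ and $\bar f$ minimize $P_nf$ and $Pf$, respectively, over a class $\mathcal F$. Write $\mathcal E(f):=P(f-\bar f)$ for the excess risk, $\sigma^2(f)$ for the variance of $f$, and $\|\cdot\|$ for the $L_2(P)$-norm. As is customary, and as the use of [2] also requires, we assume that suprema of empirical processes may be taken over countable subclasses. For a fixed $t>0$, put

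$$Z(\sigma):=\sup\{|(P_n-P)(f-\bar f)|:\ f\in\mathcal F,\ \sigma(f-\bar f)\le\sigma,\ |f-\bar f|\le1\},$$

$$D(\delta):=\sup\{\sigma(f-\bar f):\ f\in\mathcal F,\ \mathcal E(f)\le\delta\},\qquad W_t(\sigma):=\frac85\mathbf EZ(\sigma)+\sigma\sqrt{\frac{2t}n}.$$

CONDITION A. *We have $W_t(D(\delta))\le\psi_t(\delta)$ for $\delta>0$, where $\psi_t$ is concave and strictly increasing, and $\psi_t^{-1}$ has conjugate $H_t(v)=\sup_{u\ge0}[uv-\psi_t^{-1}(u)]\geq 0$.*

In [13] it is also required that $\psi_t(\delta)/\delta$ be nonincreasing. We will use only the following consequence of the definition of $H_t$:

$$W_t(D(\delta))\le\varepsilon H_t(1/\varepsilon)+\varepsilon\delta\qquad\forall\,\delta,\varepsilon>0.\tag{1}$$

Throughout, $q>1$ and $0<\varepsilon<1/q$ are arbitrary, and

$$\delta_{t,n}:=\frac{q\varepsilon}{1-q\varepsilon}H_t\Big(\frac1\varepsilon\Big)+\frac{2t}{(1-q\varepsilon)n}.\tag{2}$$

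**2. Reduction to a single observation.** Fix $b>0$ and $\sigma\ge0$. Call a bounded measurable function $y$ on $S$ *admissible* if

$$\ell\le y\le b\quad\text{for some }\ell\text{ with }P\ell=0,\ \|\ell\|\le\sigma.$$

Then $Py\ge0$. Moreover, $y^2=y\ell+y(y-\ell)\le y\ell+b(y-\ell)$, so that

$$\|y\|^2\le\sigma\|y\|+bPy.\tag{3}$$

The next lemma takes the place of Talagrand's inequality. Known proofs of that inequality use induction with kernels [12], the entropy method [2, 4, 6, 8], symmetrization together with the convex distance inequality [9], or infimum convolution [11]. Potentials in which the future is simulated and multiplied by a constant are familiar from online learning, as the random playouts of Rakhlin, Shamir and Sridharan [10]. We are not aware of an earlier appearance of the lemma itself.

LEMMA 1. *Let $\mathcal H$ be a nonempty, uniformly bounded class of functions with $h\le b$, $Ph=0$ and $\|h\|\le\sigma$, and let $U:=\sup_{h\in\mathcal H}\sum_{i=1}^nh(X_i)$. Suppose that $\lambda>0$, $C\ge1$ and $\kappa$ satisfy*

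$$\log Pe^{\lambda y}\le C\lambda Py+\kappa\qquad\text{for all admissible }y.\tag{4}$$

*Then $\log\mathbf Ee^{\lambda U}\le C\lambda\mathbf EU+n\kappa$.*

PROOF. By monotone convergence we may take $\mathcal H$ finite. Let $\mathbf E_k$ be expectation given $X_1,\dots,X_k$, and define

$$V_k:=\mathbf E_k\max_h\Big[\sum_{i\le k}h(X_i)+C\sum_{i>k}h(X_i)\Big].$$

Since $V_0=C\mathbf EU$ and $V_n=U$, it suffices to show that $\mathbf E_{k-1}e^{\lambda V_k}\le e^{\lambda V_{k-1}+\kappa}$.

Fix $X_1,\dots,X_{k-1}$. The sum $R(h):=\sum_{i<k}h(X_i)+C\sum_{i>k}h(X_i)$ does not involve $X_k$. Let $h^*$ be its first maximizer, and put

$$a:=\mathbf E_{k-1}R(h^*),\qquad y_c(x):=\mathbf E_{k-1}\max_h[R(h)+c\,h(x)]-a.$$

By independence, $V_k=a+y_1(X_k)$ and $V_{k-1}=a+Py_C$.

The function $y_1$ is admissible. Indeed, $\mathbf E_{k-1}h^*(x)\le y_1(x)\le b$, and the left-hand side is a convex combination of members of $\mathcal H$. Also, $c\mapsto y_c(x)$ is convex and vanishes at $0$, so $Cy_1\le y_C$. Hence, by (4),

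$$\mathbf E_{k-1}e^{\lambda V_k}=e^{\lambda a}Pe^{\lambda y_1}\le e^{\lambda a+C\lambda Py_1+\kappa}\le e^{\lambda a+\lambda Py_C+\kappa}=e^{\lambda V_{k-1}+\kappa}.\qquad\square$$

To verify (4), one uses the fact that $(e^u-1-u)/u^2$ is increasing in $u$. For example, when $b=1$, (3) gives $\|y\|^2\le\sigma^2+2Py$, and therefore $\log Pe^{\lambda y}\le\lambda Py+(e^\lambda-1-\lambda)(\sigma^2+2Py)$. Lemma 1 turns this into

$$\log\mathbf Ee^{\lambda(U-\mathbf EU)}\le(e^\lambda-1-\lambda)(n\sigma^2+2\mathbf EU),$$

which is Bousquet's inequality, with his constants. We will not need it.

**3. The case of bounded functions.** Bousquet's inequality asks that the *centered* functions be at most $1$, whereas [13] bounds $f-\bar f$ before centering. A direct application would thus give a larger multiple of $t/n$ than the one in (2). The next lemma obtains the constant in (2) as it stands. Its first step, scaling down to a common mean, is the device of star-shaped classes (see [1]).

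LEMMA 2. *Let $d>0$, and let $\mathcal G$ be a class of functions with $|g|\le1$, $Pg\ge d$ and $\sigma(g)\le\sigma$. Suppose that $\mathbf E\sup_{g\in\mathcal G}|(P_n-P)g|\le m$ and*

$$\frac85m+\sigma\sqrt{\frac{2t}n}+\frac{2t}n\le d.\tag{5}$$

*Then $\mathbf P(\exists\,g\in\mathcal G:P_ng\le0)\le e^{-t}$.*

PROOF. We may assume that $\mathcal G$ is nonempty, so that $d\le1$. The functions $h:=d(Pg-g)/Pg$ meet the requirements of Lemma 1 with $b=1+d$. We have $\mathbf EU\le nm$, and the event in question implies $U\ge nd$. Put

$$w:=\sqrt{2t/n},\qquad z:=\sigma/w,\qquad L:=2z+\tfrac52,\qquad\lambda:=2/(L+1).$$

Let $y$ be admissible, with mean $\mu$, and let $u:=\lambda(y-d/2)$. Then $u\le3\lambda/2$. The monotonicity just mentioned, together with $k!\ge2\cdot3^{k-2}$, gives $e^u\le1+u+u^2/(2-\lambda)$. Since $2-\lambda=L\lambda$ and $\log Pe^u\le Pe^u-1$,

$$\log Pe^{\lambda y}\le\lambda\mu+\frac\lambda LP(y-d/2)^2.$$

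By (3) and $b\le2$, we have $\|y\|\le\sigma+\sqrt{2\mu}\le\sigma+\mu/w+w/2$. Using (3) once more,

$$P(y-d/2)^2\le\sigma\|y\|+(b-d)\mu+d^2/4\le(1+z)\mu+(z^2+z/2)w^2+d/4.$$

So (4) holds with $C=1+(1+z)/L$ and $\kappa=(\lambda/L)[(z^2+z/2)w^2+d/4]$. Lemma 1 and Markov's inequality now give $\mathbf P(U\ge nd)\le e^{-nI}$, where

$$I:=\lambda d-C\lambda m-\kappa=\frac\lambda L\Big[\big(2z+\tfrac94\big)d-\big(3z+\tfrac72\big)m-\big(z^2+\tfrac z2\big)w^2\Big].$$

Now $3z+\frac72\le\frac85(2z+\frac94)$, and (5) says that $d-\frac85m\ge(z+1)w^2$. The expression in square brackets is therefore at least

$$\big(z^2+\tfrac{15}4z+\tfrac94\big)w^2\ge\big(z^2+3z+\tfrac{35}{16}\big)w^2=\tfrac14L(L+1)w^2.$$

Hence $I\ge w^2/2=t/n$. $\square$

We next slice according to the size of the excess risk, as in [5, 13]. Let $J(\delta)$ be the number of integers $j\ge0$ with $q^j\delta<1$. Then

$$J(\delta)\le\log_q\frac q\delta\quad\text{for }0<\delta\le q,\qquad J(\delta)=0\quad\text{for }\delta\ge1.$$

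LEMMA 3. *Assume Condition A, and let $\delta\ge\delta_{t,n}$. With probability at least $1-J(\delta)e^{-t}$, every $f\in\mathcal F$ with $|f-\bar f|\le1$ and $P_nf\le P_n\bar f$ has $\mathcal E(f)\le\delta$.*

PROOF. For $d\ge\delta_{t,n}$, (1) and (2) give

$$W_t(D(qd))+\frac{2t}n\le\varepsilon H_t(1/\varepsilon)+\frac{2t}n+q\varepsilon d\le(1-q\varepsilon)\delta_{t,n}+q\varepsilon d\le d.$$

So Lemma 2 applies, with $\sigma=D(qd)$ and $m=\mathbf EZ(\sigma)$, to

$$\mathcal G_d:=\{f-\bar f:\ f\in\mathcal F,\ |f-\bar f|\le1,\ d\le\mathcal E(f)\le qd\}.$$

The classes with $d=q^j\delta$, $0\le j<J(\delta)$, cover all $f-\bar f$ with $|f-\bar f|\le1$ and $\mathcal E(f)>\delta$. A union bound finishes the proof. $\square$

If $|f-\bar f|\le1$ throughout $\mathcal F$, the choice $f=\hat f$ yields Lemma 2 of [13].

**4. The case of convex loss.** Now let $\mathcal F=\{\gamma_\theta:\theta\in\Theta\}$, where $\Theta$ is a convex set in a vector space with norm $\tau$, and $\gamma_\theta(x)$ is convex in $\theta$ for each $x$. Write $\bar f=\gamma_{\bar\theta}$ and $\hat f=\gamma_{\hat\theta}$. The two remaining conditions of [13] are as follows.

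CONDITION BB. *There is an $\eta_n>0$ such that $\eta_n|\gamma_\theta-\gamma_{\bar\theta}|\le\tau(\theta-\bar\theta)\vee\eta_n$ for all $\theta\in\Theta$.*

CONDITION CC. *There is an increasing function $\mathbf D$ such that $\tau(\theta-\bar\theta)\le\mathbf D(\mathcal E(\gamma_\theta))$ whenever $|\gamma_\theta-\gamma_{\bar\theta}|\le1$.*

The last step is the convexity argument of [13], phrased without an auxiliary estimator.

THEOREM. *Let $q>1$ and $0<\varepsilon<1/q$. Assume Conditions A, BB and CC, and that $\mathbf D(\delta_{t,n})<\eta_n$. Then*

$$\mathbf P(\mathcal E(\hat f)>\delta_{t,n})\le J(\delta_{t,n})e^{-t}.$$

PROOF. We work on the event of Lemma 3, with $\delta=\delta_{t,n}$. The set $\hat\Theta:=\{\theta:P_n\gamma_\theta\le P_n\gamma_{\bar\theta}\}$ is convex, and contains $\bar\theta$ and $\hat\theta$. For $\theta\in\hat\Theta$, Condition BB, Lemma 3 and Condition CC give in turn

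$$\tau(\theta-\bar\theta)\le\eta_n\ \Longrightarrow\ |\gamma_\theta-\gamma_{\bar\theta}|\le1\ \Longrightarrow\ \mathcal E(\gamma_\theta)\le\delta\ \Longrightarrow\ \tau(\theta-\bar\theta)<\eta_n.$$

So no point of $\hat\Theta$ lies at distance exactly $\eta_n$ from $\bar\theta$. By convexity, none lies farther away. The chain therefore applies to $\hat\theta$, and $\mathcal E(\hat f)\le\delta$. $\square$

The theorem contains Lemma 3 of [13], which assumes $\mathbf D(\delta_{t,n})\le\eta_n/2$ and concludes with the bound $\log_q(q/\delta_{t,n})e^{-t}$. (For $\delta_{t,n}>q$ that expression is negative and has to be read as zero, which is what the theorem gives.)

Finally, if $P\gamma_\theta$ is continuous along line segments, the homogeneity argument of [3, 7] lets one drop the slicing too, and the bound becomes $e^{-t}$. To see this, let $\delta=\delta_{t,n}$ and suppose that $\mathcal E(\hat f)>\delta$. Some $\theta$ on the segment from $\bar\theta$ to $\hat\theta$ then has

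$$\frac{\mathcal E(\gamma_\theta)}{\delta}\vee\frac{\tau(\theta-\bar\theta)}{\eta_n}=1.$$

Conditions BB and CC give $|\gamma_\theta-\gamma_{\bar\theta}|\le1$ and $\tau(\theta-\bar\theta)<\eta_n$, so that $\mathcal E(\gamma_\theta)=\delta$. Thus $g:=\gamma_\theta-\gamma_{\bar\theta}$ belongs to $\mathcal G_\delta$, and $P_ng\le0$ by convexity. By Lemma 2, such a $g$ exists with probability at most $e^{-t}$. Continuity is not assumed in [13], and a convex function may jump at the end of a segment, which is why the theorem is stated with $J$.
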